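# WIDTH, RANK AND FLOOR: THE OPTIMAL SIZE OF SQUARED NEURAL FAMILY MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Squared neural families model a transition density by $\|Y(s,a)\xi(s')\|^2$, with $n$ hidden features and $m$ output rows. Squared Family MDPs also add a constant floor $\epsilon$ to the density. We ask how many features the extra rows can replace, and find that the floor decides the answer. Consider $\beta$-Hölder kernels in dimension $d$, with a standard flatness condition when $\beta>2$. For total variation error $\delta$, put $N=\delta^{-d/\beta}$ and $\eta=\epsilon+\delta$. The least sufficient width is
$$n\asymp\max\Big\{\frac Nm,\ \sqrt N,\ \frac{N\delta^2}{\eta^2},\ \eta^{-d/\beta}\Big\},$$
up to a squared logarithm in the last term when $\beta=d/2$. Frozen cosine features attain this width, and no learnt features improve on it. Without a floor, rank saves at most a constant factor. With a floor, it can reduce the width from $N$ to $\sqrt N$. We also show that a floor can be created by diluting the data with uniform noise, and prove matching bounds for planning in the diluted model. Width $O(\sqrt N)$ then suffices for every Hölder kernel and every reward.

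## 1 INTRODUCTION

Reinforcement learning (RL) in continuous spaces depends on compact representations of the dynamics. Linear MDPs (Jin et al., 2020) make Q-values linear in a feature, but their features are hard to fit by maximum likelihood because the model must remain a probability density.

Anonymous (2027) address this difficulty with Squared Family MDPs and the RESNEF algorithm. Their model has a hidden width $n$, an output rank $m$, and a constant mixed into the density. They use $n=512$ with $m\in\{4,8\}$, and suggest that taking $m>1$ explains the quality of the representation. They observe that freezing the hidden layer works about as well as learning it. They also name the cost of lifting to $n\times n$ matrices as a limitation. The mixing constant enters their analysis as a device for controlling the log-likelihood.

These observations raise a question. *How much width can be exchanged for rank, and what makes the exchange possible?* A rank-$m$ readout has $nm$ parameters, so it might do the work of $nm$ linear features. Positivity constrains those parameters, however, and the approximation bounds we know of show no gain from $m$.

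Our contributions are as follows.

- We determine the optimal width as a function of accuracy, rank and floor (Theorems 4.3 and 4.4). The upper bound uses a fixed cosine layer, while the lower bound allows arbitrary features fitted to the MDP.
- We identify two thresholds (Corollary 4.5). With a fixed floor, the error is of order $(nm)^{-\beta/d}$ for all $m\le n$ exactly when $\beta\ge d/4$. When $\beta>d/2$, changing the floor by a constant factor can move the best error from $n^{-\beta/d}$ to $n^{-2\beta/d}$.
- We give a planner that needs neither a floor nor flatness, and determine its optimal width (Theorem 5.1). Its lifted dimension $n^2$ can match the smallest dimension of any equally accurate linear MDP.

## 2 Related Works

**Approximation by Squared Models.** Squared neural families (SNEFY) are due to Tsuchida et al. (2023) and are closely related to the PSD models of Marteau-Ferey et al. (2020). The closest earlier result is Theorem 6 of Rudi & Ciliberto (2021). It gives $L^2$ error $\delta$ with $O(\delta^{-d/\beta}\log^{d/2}(1/\delta))$ Gaussian features, for a class that contains the positive smooth densities, and it is compared there with the optimal linear rate. On positive Hölder densities our width is polynomially smaller for every $\beta$ and $d$, and it is optimal over all feature maps. Tsuchida et al. (2025) prove a KL bound of $O(n^{-1/4})$ for a different class, which Anonymous (2027) transfer to MDPs. Glasser et al. (2019) and Loconte et al. (2025) separate single squares from sums of squares in tensor networks and circuits.

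**Positive Semidefinite Rank.** A SNEFY kernel is a positive semidefinite factorisation. Particular matrices, such as the derangement matrix, have factorisations whose size is about the square root of their rank (Fawzi et al., 2015; Lee et al., 2017). We determine when this saving holds for a whole smoothness class.

**Borrowed Tools.** Our frequencies form a nested array (Pal & Vaidyanathan, 2010). Lemma A.2 is an elementary version of the Littlewood–Paley inequality for equal intervals (see Rubio de Francia, 1985). The flatness condition is from Ray & Schmidt-Hieber (2017). Counting sign patterns to bound rank goes back to Alon et al. (1985), and Ben-David et al. (2002) combine it with random projection. Yang & Barron (1999) mix data with uniform samples in order to compare loss functions.

## 3 Preliminaries

### 3.1 Markov Decision Processes

The state space is the torus $S=\mathbb R^d/\mathbb Z^d$ with uniform measure $U$. The action set $A$ is finite, and no bound depends on its size. The kernel $P$ has density $p(\cdot\mid s,a)$. Episodes have $H$ steps and measurable rewards $r_h:S\times A\to[0,1]$. We write $V_h^\pi$ and $V_h^*$ for the value of a policy and the optimal value.

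### 3.2 Squared Neural Families

**Definition 3.1.** *A model of width $n$ and rank $m$ is a kernel*
$$\hat P(\mathrm ds'\mid s,a)=\frac{\|Y(s,a)\xi(s')\|_2^2+\bar\epsilon^2}{z(s,a)}\,\mu(\mathrm ds'),$$
*where $\xi:S\to\mathbb R^n$ and $Y:S\times A\to\mathbb R^{m\times n}$ are measurable, $\bar\epsilon\in\mathbb R$, $\mu$ is a probability measure, and $z(s,a)\in(0,\infty)$ is the normaliser.*

This is the transition model in Definition 5.1 of Anonymous (2027), with no restriction on the architecture of $\xi$. Expanding the square shows that $\hat P$ is linear in the lifted feature $\phi=(\mathrm{vec}(Y^\top Y),1)/z\in\mathbb R^{n^2+1}$.

## 4 The Size of Squared Family Transition Models

### 4.1 Definitions and Assumptions

Fix $\beta>0$ and $B\ge1$, and let $b=\lceil\beta\rceil-1$. For a vector, $|\cdot|$ is the maximum norm. For a multi-index, it is the order. Constants $c,C$ depend only on $(d,\beta,B)$ unless stated otherwise.

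**Definition 4.1.** *A function $p\ge0$ on $S$ is* Hölder *if its derivatives of orders $1,\dots,b$ are bounded by $B$, and those of order $b$ are $(\beta-b)$-Hölder with constant $B$. It is* flat *if, in addition,*
$$|\partial^\alpha p|\le B\,p^{1-|\alpha|/\beta}\qquad(1\le|\alpha|\le b).$$
*For $0\le\epsilon\le1/2$, the class $\mathcal P(\epsilon)$ consists of the kernels for which every $p(\cdot\mid s,a)$ is flat and at least $\epsilon$.*

Flatness is vacuous for $\beta\le1$. For $1<\beta\le2$ it holds with constant $B+1$, by taking $t=\pm p^{1/\beta}$ in $0\le p+t\,\partial_ip+B|t|^\beta$. For any $\beta$, it holds with constant $B/\epsilon$ when $p\ge\epsilon>0$. It is therefore a restriction only when $\beta>2$ and the floor tends to zero.

**Definition 4.2.** *For an integer $R\ge1$, a finite set $\Lambda\subset\mathbb Z^d$ is* $R$-nested *if it contains every $k$ with $|k|\le2R$ and, for each $j\in\mathbb Z^d$ with $|j|\le R$, a point $k_j$ with $|k_j-Rj|\le R$. Its feature map is*
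$$\xi_\Lambda(y)=(\cos2\pi k\cdot y,\ \sin2\pi k\cdot y)_{k\in\Lambda}.$$

This is one hidden layer with cosine activation. The set $\{|k|\le2R\}\cup\{Rj:|j|\le R\}$ is $R$-nested and gives width at most $4(5R)^d$. With $\mu=U$, orthogonality gives the normaliser in closed form.

For $0<\delta\le1$ and $\eta\ge\delta$, define
$$N=\delta^{-d/\beta},\qquad \mathcal W(\delta,m,\eta)=\max\Big\{\frac Nm,\ \sqrt N,\ \frac{N\delta^2}{\eta^2},\ \eta^{-d/\beta}\Big\}.\tag{1}$$
Let $\mathcal W^+=\mathcal W$ if $\beta\ne d/2$, and let $\mathcal W^+=\max\{\mathcal W,\eta^{-2}\log^2(e\eta/\delta)\}$ if $\beta=d/2$.

### 4.2 Width Bounds

Throughout, $0<\delta\le1/4$, $0\le\epsilon\le1/2$ and $m\ge1$.

**Theorem 4.3 (Upper bound).** *Let $\Lambda$ be $R$-nested with $R^d\ge C\,\mathcal W^+(\delta,m,\epsilon+\delta)$. Every $P\in\mathcal P(\epsilon)$ has a rank-$m$ model with $\xi=\xi_\Lambda$, $\mu=U$ and $\bar\epsilon=0$ such that*
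$$\sup_{s,a}\mathrm{TV}\big(P(\cdot\mid s,a),\hat P(\cdot\mid s,a)\big)\le\delta.$$
*In particular, width $O(\mathcal W^+)$ suffices.*

The proof is in Appendix A. A finite example shows the mechanism. Label $N$ next states by pairs $(i,j)$ with $i\le N/t$ and $j\le t$. Give state $(i,j)$ the feature $e_i\oplus e_j$, which has width $N/t+t$. Take vectors $u_i\in\mathbb R^t$ with $\|u_i\|_2\le1$, and let $Y$ send $e_i\oplus0$ to $(u_i,\sqrt{1-\|u_i\|_2^2})$ and $0\oplus e_j$ to $(e_j,0)$. Then
$$\|Y(e_i\oplus e_j)\|_2^2=2+2u_{ij}.$$
Rank $t+1$ thus stores $N$ arbitrary fluctuations of relative size $t^{-1/2}$ on top of a floor. The constraints $t\lesssim m$, $t\le\sqrt N$ and $t\lesssim(\eta/\delta)^2$ give the first three terms of (1). The fourth term pays for fluctuations that exceed the floor.

In the continuous proof, each high frequency carries a whole block of Fourier coefficients. The unwanted quadratic terms all have low frequency, and a fixed-point argument cancels them exactly.

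**Theorem 4.4 (Lower bound).** *Suppose $B\ge B_0(d,\beta)$ and $n<c\,\mathcal W(\delta,m,\epsilon+\delta)$. There is a two-action kernel $P\in\mathcal P(\epsilon)$, Hölder jointly in $(s,s')$, such that every model of width $n$ and rank $m$ satisfies*
$$\max_a\int_S\mathrm{TV}\big(P(\cdot\mid s,a),\hat P(\cdot\mid s,a)\big)\,\mathrm ds>\delta.$$

The proof is in Appendix B. A random projection to rank $t$ changes a squared norm by a relative error of order $t^{-1/2}$. Rank beyond $(\eta/\delta)^2$ is therefore redundant where the density is of order $\eta$, and a counting argument handles the remaining parameters.

In Theorem 4.4, the features, the base measure and $\bar\epsilon$ may all depend on $P$. Learning them saves at most a constant factor of worst-case width when $\beta\ne d/2$.

**Corollary 4.5.** *Let $B\ge B_0$ and $m\le n$. Let $E$ be the worst case over $\mathcal P(\epsilon)$ of the best uniform total variation error at width $n$ and rank $m$.*

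1. *If $\epsilon=0$, then $E\asymp n^{-\beta/d}$ for every $m$.*
2. *If $\epsilon>0$ is fixed, then, with constants depending also on $\epsilon$,*
$$E\asymp\begin{cases}(nm)^{-\beta/d},&\beta\ge d/4,\\ (nm)^{-\beta/d}+n^{-\beta/(d-2\beta)},&\beta<d/4.\end{cases}$$
3. *Let $\beta>d/2$ and $m=n$. Then $E\asymp n^{-\beta/d}$ if $\epsilon\le cn^{-\beta/d}$, and $E\asymp n^{-2\beta/d}$ if $\epsilon\ge Cn^{-\beta/d}$.*

## 5 Narrow Representations for RL

### 5.1 Planning with a Diluted Model

Many kernels have no floor, and Theorem 4.4 shows that the model's own constant $\bar\epsilon^2$ cannot substitute for one. We instead put the floor into the data. Keep each observed next state with probability $\lambda$, and otherwise replace it by a uniform sample. The data then follow
$$P_\lambda=\lambda P+(1-\lambda)U.$$
Algorithm 1 reverses this change during planning. Its $\hat Q_h-r_h$ is still affine in the lifted feature $\phi$.

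> **Algorithm 1** Diluted Planning
>
> **Require:** a model $\hat P$ of $P_\lambda$, rewards $r_1,\dots,r_H$.
>
> 1: Set $\hat V_{H+1}=0$.
>
> 2: **for** $h=H,\dots,1$ **do**
>
> 3: $\quad\hat Q_h=r_h+\lambda^{-1}\big(\hat P\hat V_{h+1}-(1-\lambda)\int\hat V_{h+1}\,\mathrm dU\big)$.
>
> 4: $\quad\hat V_h(s)=\max_a\hat Q_h(s,a)$, and $\hat\pi_h(s)$ is a maximiser.
>
> 5: **Return** $\hat\pi$.

Call $\hat P$ *$(\lambda,\delta)$-adequate* for $P$ if Algorithm 1 gives $V_1^*(s)-V_1^{\hat\pi}(s)\le\delta$ for every reward sequence and every $s$.

**Theorem 5.1 (Planning width).** *Fix $H\ge2$, and let*
$$\mathcal W_\lambda=\max\{N/m,\ \sqrt N,\ \lambda^2\delta^2N\}.$$

1. *Let $0<\lambda\le1/2$, and let $\Lambda$ be $R$-nested with $R^d\ge C_H\mathcal W_\lambda$. Every kernel with Hölder densities has a $(\lambda,\delta)$-adequate rank-$m$ model with features $\xi_\Lambda$. Neither a floor nor flatness is required.*
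2. *Let $0<\lambda\le1$, $B\ge B_0$ and $n<c\,\mathcal W_\lambda$. Some kernel in $\mathcal P(1/2)$ has no $(\lambda,\delta)$-adequate model of width $n$ and rank $m$.*

The proof is in Appendix C. With $\lambda=1$, the second part shows that the lower bound for a fixed floor also governs ordinary planning in the model.

Taking $\lambda=\frac12\min\{1,\delta^{d/(4\beta)-1}\}$ and $m=\lceil\sqrt N\rceil$ gives $n=O(\sqrt N)$ for every $\beta$. The lifted dimension is then $O(N)$. Any linear MDP with total variation error $\delta$ needs dimension $\Omega(N)$ in the worst case (Corollary B.3), so the lift loses only a constant factor. The price is that errors in fitting $P_\lambda$ are multiplied by $1/\lambda$, which equals $2$ when $\beta\ge d/4$.

### 5.2 Frozen Random Features

The RESNEF-RF variant samples its hidden layer once and then freezes it. With a suitable sampling distribution, this costs one logarithm.

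**Proposition 5.2.** *Let $0<\zeta<1$. Draw $t\ge2(5R)^d\log(2(5R)^d/\zeta)$ independent frequencies from the equal mixture of the uniform laws on $\{k\in\mathbb Z^d:|k|\le2R\}$ and $\{k\in\mathbb Z^d:|k|\le R^2\}$. With probability at least $1-\zeta$, they form an $R$-nested set.*

*Proof.* Definition 4.2 imposes at most $2(5R)^d$ requirements. One draw hits a given point of the small cube with probability at least $\frac12(5R)^{-d}$. It lands within distance $R$ of a given $Rj$ with probability at least $\frac12R^d/(3R^2)^d\ge\frac12(5R)^{-d}$. A union bound finishes the proof. □

On this event, Theorems 4.3 and 5.1(1) hold for all their kernels at once.

## 6 Discussions

**Limitations.** We measure the size of the representation. We do not bound the network that computes $Y(s,a)$ or the cost of fitting it, and we report no experiments. The constants grow at least exponentially with $d$. At $\beta=d/2$, a squared logarithm separates Theorems 4.3 and 4.4 for some vanishing floors. This gap is absent from Corollary 4.5 and Theorem 5.1.

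**Conclusions.** Rank can replace width in a squared neural family only when the target density has a floor, and Eq. (1) gives the exchange rate. Frozen cosine features attain it. When the dynamics have no floor, dilution supplies one and reduces the width needed for planning to the square root of the linear dimension.

## A PROOF OF THE UPPER BOUND

### A.1 Notation

Let $e_k(y)=e^{2\pi ik\cdot y}$. Let $\mathcal T_L$ be the space of real trigonometric polynomials with frequencies $|k|\le L$.

Fix a smooth, real, even function $\vartheta$ that is supported in $[-1,1]^d$ and equals one near the origin. Let $D_L$ be the Fourier multiplier $\vartheta(k/L)$. Then $D_Lp\in\mathcal T_L$, and
$$D_Lp(y)=\int_{\mathbb R^d}K(x)\,p(y-x/L)\,\mathrm dx,$$
where $K$ is a Schwartz function with integral one whose moments of positive order vanish. For Hölder $p$, Taylor's theorem gives
$$\|D_Lp-p\|_\infty\le CL^{-\beta}.\tag{2}$$
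No constant in this appendix depends on $\|p\|_\infty$.

### A.2 One Square

**Lemma A.1.** *If $p$ is flat and $p\ge R^{-\beta}$, then $\|(D_R\sqrt p)^2-p\|_\infty\le CR^{-\beta}$.*

*Proof.* Fix $y$. Put $\rho=p(y)^{1/\beta}$ and $G(x)=p(y+\rho x)/p(y)$. Taylor's theorem and flatness give $G=1+T+E$. Here $T$ is a polynomial of degree at most $b$, with no constant term and coefficients bounded by $B$, and $|E(x)|\le C|x|^\beta$ on $\mathbb R^d$.

Let $T_1$ be the degree-$b$ Taylor polynomial of $\sqrt{1+T}$ at zero. Its coefficients are bounded, and $T_1(0)=1$. For $|x|\le c$ we have $|T|,|E|\le1/4$, and therefore
$$|\sqrt{G(x)}-T_1(x)|\le C|E(x)|+C|x|^{b+1}\le C|x|^\beta.$$
For $|x|>c$ the final bound also holds, since $\sqrt G\le1+G$ and $|T_1|$ are both at most $C|x|^\beta$.

Integrating against $K$ gives $D_R\sqrt p(y)=\sqrt{p(y)}\,(1+\zeta)$, where
$$|\zeta|\le C(\rho R)^{-\beta}=CR^{-\beta}/p(y)\le C.$$
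The error after squaring is $p(y)|2\zeta+\zeta^2|\le CR^{-\beta}$. □

### A.3 Folding High Frequencies

Let $\chi(x)=\prod_{l=1}^d(1-|x_l|)_+$. For $j\in\mathbb Z^d$, let $\Pi_j$ be the Fourier multiplier $\chi(k/R-j)$. The frequencies of $\Pi_jv$ satisfy $|k-Rj|<R$. The integer translates of $\chi$ sum to one, so
$$\sum_{|j|\le M}\Pi_jv=v\qquad(v\in\mathcal T_{RM}).\tag{3}$$

**Lemma A.2.** *For continuous $v$ and every $y$, we have $\sum_j|\Pi_jv(y)|^2\le\|v\|_\infty^2$.*

*Proof.* The Fejér kernel $F=\sum_k\chi(k/R)e_k$ is a probability density. Since $\int Fe_{Rj}\overline{e_{Rj'}}=\chi(j'-j)$, the functions $e_{Rj}$ are orthonormal in $L^2(F)$. Moreover,
$$\Pi_jv(y)=\int_S v(y-x)\,e_{Rj}(x)F(x)\,\mathrm dx.$$
The claim is Bessel's inequality. □

Let $M=2^\ell$ with $2\le M\le R$. Split $J=\{|j|\le M\}$ into $J_1=\{|j|\le2\}$ and the shells $J_i=\{2^{i-1}<|j|\le2^i\}$ for $2\le i\le\ell$.

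**Lemma A.3 (Exact folding).** *Let $\Lambda$ be $R$-nested, $u\in\mathcal T_{RM}$ and $\gamma>0$. Suppose that numbers $\sigma_i>0$ satisfy $\sum_{j\in J_i}|\Pi_ju|^2\le\sigma_i^2$ everywhere, and that*
$$\Sigma:=\sum_{i=1}^\ell|J_i|^{1/2}\sigma_i\le\frac{\gamma}{4\cdot5^{d/2}}.\tag{4}$$
*Then $\gamma+u$ is a sum of $2(2M+1)^d$ squares of functions in the span of $\xi_\Lambda$.*

*Proof.* **Step 1: allocate the floor.** For $j\in J_i$, define $a_j>0$ by
$$a_j^2=\frac{\gamma\sigma_i}{2\Sigma|J_i|^{1/2}}+\frac{\gamma}{2\cdot5^d}\mathbf 1\{i=1\}.$$
Then $\sum_{j\in J}a_j^2=\gamma$. Define
$$\Phi(v)=\sum_{j\in J}\frac{|\Pi_jv|^2}{4a_j^2},\qquad[v]=\|\Phi(v)\|_\infty^{1/2}.$$
Two frequencies of $\Pi_jv$ differ by less than $2R$, so $\Phi(v)\in\mathcal T_{2R}$. The quantity $[v]$ is a seminorm, and Cauchy–Schwarz gives
$$\|\Phi(v)-\Phi(v')\|_\infty\le[v-v']\,([v]+[v']).\tag{5}$$

Put $\tau^2=5^d/(2\gamma)$. The first term of the weights and (4) give
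$$[u]^2\le\frac{\Sigma^2}{2\gamma}\le\frac1{64\tau^2}.$$
If $w\in\mathcal T_{2R}$, then $\Pi_jw=0$ for $j\notin J_1$. The second term of the weights and Lemma A.2 then give $[w]\le\tau\|w\|_\infty$.

**Step 2: cancel the quadratic terms.** Let
$$\mathcal B=\{w\in\mathcal T_{2R}:\|w\|_\infty\le1/(16\tau^2)\}.$$
For $w\in\mathcal B$ we have $[u-w]\le1/(4\tau)$. Hence $w\mapsto\Phi(u-w)$ maps $\mathcal B$ into itself, and by (5) it is $\frac12$-Lipschitz. Let $w$ be its fixed point and put $v=u-w\in\mathcal T_{RM}$. Then $v+\Phi(v)=u$.

**Step 3: form the squares.** With $k_j$ from Definition 4.2, let
$$g_j=e_{-k_j}\Big(a_j+\frac{\Pi_jv}{2a_j}\Big).$$
The frequencies of $g_j$ lie in $\{-k_j\}\cup\{|k|\le2R\}$, so its real and imaginary parts lie in the span of $\xi_\Lambda$. By (3),
$$\sum_{j\in J}|g_j|^2=\gamma+\mathrm{Re}\sum_{j\in J}\Pi_jv+\Phi(v)=\gamma+u.\qquad\square$$

### A.4 Uniform Approximation

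**Proposition A.4.** *Let $0<\delta\le1$ and $\eta\ge\delta$, with $\eta>1$ allowed. Let $\Lambda$ be $R$-nested with $R\ge C_2\,\mathcal W^+(\delta,m,\eta)^{1/d}$. For every flat $p\ge\eta$, there is a matrix $Y$ with $m$ rows such that $q=\|Y\xi_\Lambda\|_2^2$ satisfies $\|q-p\|_\infty\le\delta$. The matrix depends continuously on $p$ in the uniform norm.*

*Proof.* Put $L_0=C_1\delta^{-1/\beta}$. Choose $C_1\ge1$ so that the errors in (2) and Lemma A.1 are at most $\delta$ at every degree at least $L_0$. We then take $C_2$ large in terms of $C_1,d,\beta,B$.

If $R\ge L_0$, then $p\ge\delta\ge R^{-\beta}$, and the single square $(D_R\sqrt p)^2$ works. Otherwise let $M=2^\ell$ be the least power of two with $RM\ge L_0$, so that $2\le M<2L_0/R$.

**Step 1: count frequencies and squares.** Since $\mathcal W\ge\sqrt N$, we have $R^2\ge C_2^2\delta^{-1/\beta}\ge2L_0$. Thus $M\le R$. Since $\mathcal W\ge N/m$,
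$$1+2(2M+1)^d\le3(6C_1)^dN/R^d\le m.\tag{6}$$

**Step 2: remove the coarse part.** Put $\gamma=\eta/2$. Then $p-\gamma\ge p/2$, so $p-\gamma$ is flat with constant $2B$. Since $\mathcal W\ge\eta^{-d/\beta}$, it is also at least $R^{-\beta}$. Define
$$f=D_R\sqrt{p-\gamma},\qquad u=D_{RM}p-\gamma-f^2\in\mathcal T_{RM}.$$
Eq. (2) and Lemma A.1 give $\|u\|_\infty\le CR^{-\beta}$.

For $j\in J_i$ with $i\ge2$, the operator $\Pi_j$ annihilates $\mathcal T_{2^{i-1}R}$, which contains $\gamma+f^2$. Hence
$$\Pi_ju=\Pi_j(D_{RM}p-D_{2^{i-1}R}\,p).$$
By (2) and Lemma A.2, we may take $\sigma_i=C(2^iR)^{-\beta}$ for all $i$, including $i=1$. Therefore
$$\Sigma\le CR^{-\beta}\sum_{i=1}^\ell2^{i(d/2-\beta)}.$$

**Step 3: verify (4).** There are three cases.

- If $\beta>d/2$, then $\Sigma\le CR^{-\beta}\le CC_2^{-\beta}\eta$.
- If $\beta<d/2$, then $\Sigma\le CR^{-d/2}L_0^{d/2-\beta}\le CR^{-d/2}\delta\sqrt N$. This is at most $CC_2^{-d/2}\eta$ because $\mathcal W\ge N\delta^2/\eta^2$.
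- If $\beta=d/2$, then $2^\ell<2L_0/R\le(\eta/\delta)^{1/\beta}$. So $\Sigma\le CR^{-d/2}\log(e\eta/\delta)\le CC_2^{-d/2}\eta$, by the definition of $\mathcal W^+$.

For large $C_2$, Lemma A.3 applies. By (6), the function $q=D_{RM}p=f^2+(\gamma+u)$ is a sum of at most $m$ squares from the span of $\xi_\Lambda$. Their coefficients form the rows of $Y$, and (2) bounds the error.

The weights $a_j$ do not depend on $p$, and the fixed point of a uniform contraction is continuous in its parameters. This proves continuity. □

*Proof of Theorem 4.3.* Fix $(s,a)$ and write $p=p(\cdot\mid s,a)$. Adding a positive constant preserves flatness. Apply Proposition A.4 to $p+\delta/2$, with accuracy $\delta/2$ and floor $(\epsilon+\delta)/2$. This changes $\mathcal W^+$ by at most a constant factor and gives $p\le q\le p+\delta$. Then $z=\int q\in[1,1+\delta]$, and
$$\mathrm{TV}(p,q/z)=\int(p-q/z)_+\le1-1/z\le\delta.$$
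Continuity in $p$ makes $Y(s,a)$ measurable. □

## B PROOF OF THE LOWER BOUND

### B.1 The Hard Kernels

Choose a smooth $\psi_*:\mathbb R^d\to[0,1]$, compactly supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Put $\psi=\psi_*^{b+1}$. Since $b+1\ge\beta$,
$$|\partial^\alpha\psi|\le C\psi_*^{b+1-|\alpha|}\le C\psi^{1-|\alpha|/\beta}\qquad(|\alpha|\le b).\tag{7}$$

For an integer $L\ge1$, set
$$I=\{0,\dots,L-1\}^d,\qquad N_0=L^d,\qquad\Delta=L^{-\beta}/2,\qquad\psi_i(y)=\psi(2Ly-i).$$
The $\psi_i$ with $i\in I$ have disjoint supports in $(0,1/2)^d$. Let $g$ be the density proportional to $\psi(2y-\mathbf 1)$, which is supported in $(1/2,1)^d$. For $\omega\in\{0,1\}^{I\times I}$ and $a\in\{0,1\}$, define
$$F_\omega(s,y)=\Delta\sum_{i,j\in I}\omega_{ij}\psi_i(s)\psi_j(y),$$
$$p_\omega(y\mid s,a)=\epsilon+aF_\omega(s,y)+\Big(1-\epsilon-a\int F_\omega(s,y')\,\mathrm dy'\Big)g(y).$$

**Lemma B.1.** *For $B\ge B_0(d,\beta)$, these kernels belong to $\mathcal P(\epsilon)$ and are Hölder jointly in $(s,y)$.*

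*Proof.* The coefficient of $g$ lies in $[1/4,1]$, so $p_\omega$ is a density and is at least $\epsilon$.

Derivatives of $F_\omega$ of order $k\le b+1$ are $O(L^{k-\beta})$. Over a distance $x$, those of order $b$ change by at most $C\min\{L^{b-\beta},L^{b+1-\beta}x\}\le Cx^{\beta-b}$. The same holds after integrating over $y$. This proves the Hölder claim.

On the support of $\psi_j$, the density is $\epsilon+t\Delta\psi_j$ for some $t\in[0,1]$. By (7), for $1\le|\alpha|\le b$,
$$|\partial_y^\alpha p_\omega|\le Ct\Delta L^{|\alpha|}\psi_j^{1-|\alpha|/\beta}\le C(t\Delta\psi_j)^{1-|\alpha|/\beta}.$$
On the support of $g$, flatness follows directly from (7). Elsewhere the density is constant. All constants here depend only on $d$ and $\beta$. □

### B.2 Projection and Counting

Let $\Gamma=\bigcup_{i\in I}(i+[1/4,3/4]^d)/(2L)$, which has measure $4^{-d}$. Put $c_0=16^{-d}/96$.

We use Warren's theorem (Warren, 1968): if $t\ge v$, then $t$ real polynomials of degree at most $k$ in $v$ variables take at most $(4ekt/v)^v$ sign patterns in $\{-,+\}^t$.

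**Lemma B.2.** *Let $1\le\kappa\le\infty$. Suppose that for every $\omega$ there are measurable functions $q^\pm(s,y)=\|Y^\pm(s)\xi(y)\|_2^2$, with $Y^\pm(s)\in\mathbb R^{m\times n}$, such that*
$$\iint_{\Gamma^2}|q^+-q^--F_\omega|\le c_0\Delta,\qquad\iint_{\Gamma^2}(q^++q^-)\le\kappa\Delta.$$
*Both $Y^\pm$ and $\xi$ may depend on $\omega$. Then $n\min\{m,n,\kappa^2\}\ge cN_0$.*

*Proof.* **Step 1: pass to a matrix.** Fix $\omega$. Draw $x,x'$ independently and uniformly from $[1/4,3/4]^d$. Set $s_i=(i+x)/(2L)$ and $y_j=(j+x')/(2L)$, so that $F_\omega(s_i,y_j)=\Delta\omega_{ij}$. For uniform $(i,j)$, the pair $(s_i,y_j)$ is uniform on $\Gamma^2$.

Write $q^\pm_{ij}=q^\pm(s_i,y_j)$. By Markov's inequality, some choice of $x,x'$ satisfies both
$$\frac1{N_0^2}\sum_{i,j}|q_{ij}^+-q_{ij}^--\Delta\omega_{ij}|\le\frac\Delta{32},\qquad\frac1{N_0^2}\sum_{i,j}(q_{ij}^++q_{ij}^-)\le\kappa'\Delta,$$
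where $\kappa'=3\cdot16^d\kappa$.

**Step 2: reduce the rank.** Let $m'=\min\{m,n,\lceil2048\kappa'^2\rceil\}$. We replace each $Y=Y^\pm(s_i)$ by an $m'\times n$ matrix $Z_i^\pm$.

If $m'=m$, keep $Y$. If $m'=n$, use $(Y^\top Y)^{1/2}$. Neither choice changes any entry. Otherwise let $G\in\mathbb R^{m'\times m}$ have independent $\mathcal N(0,1/m')$ entries. For every vector $u$,
$$\mathbb E\big|\|Gu\|_2^2-\|u\|_2^2\big|\le\sqrt{2/m'}\,\|u\|_2^2\le\frac{\|u\|_2^2}{32\kappa'}.$$
So for some $G$, replacing each $Y$ by $GY$ adds at most $\Delta/32$ to the mean error. In all cases, with $\xi_j=\xi(y_j)$, the numbers
$$X_{ij}=\|Z_i^+\xi_j\|_2^2-\|Z_i^-\xi_j\|_2^2$$
satisfy $N_0^{-2}\sum_{i,j}|X_{ij}-\Delta\omega_{ij}|\le\Delta/16$.

**Step 3: count sign patterns.** Fix one such matrix $X$ for each $\omega$. Choose $\theta\in(\Delta/3,2\Delta/3)$ different from all their entries. The indicator $\mathbf 1\{X_{ij}>\theta\}$ disagrees with $\omega_{ij}$ on at most a fraction $3/16<1/4$ of the entries.

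By Hoeffding's inequality, a Hamming ball of relative radius $1/4$ contains at most a fraction $e^{-N_0^2/8}$ of all $\omega$. Hence at least $e^{N_0^2/8}$ sign patterns occur.

The $X_{ij}-\theta$ are $N_0^2$ polynomials of degree four in $v=N_0n(2m'+1)$ variables. Put $\rho=v/N_0^2$. If $\rho\le1$, Warren's theorem gives $\rho\log(16e/\rho)\ge1/8$. The left side is increasing on $(0,1]$ and is below $0.09$ at $\rho=1/100$. Thus $\rho\ge1/100$ in every case, and $nm'\ge N_0/300$. Finally, $m'\le C\min\{m,n,\kappa^2\}$. □

### B.3 Width Bounds

We first put a general model into the form of Lemma B.2. Let $f$ be the density of the absolutely continuous part of $\mu$. The absolutely continuous part of $\hat P$ has density
$$\hat p(y\mid s,a)=\Big\|z(s,a)^{-1/2}\begin{pmatrix}Y(s,a)&0\\0&\bar\epsilon\end{pmatrix}\sqrt{f(y)}\begin{pmatrix}\xi(y)\\1\end{pmatrix}\Big\|_2^2.\tag{8}$$
This has width $n+1$ and rank $m+1$. It satisfies $\int\hat p\le1$ and $\|\hat p-p\|_1\le2\,\mathrm{TV}(P,\hat P)$.

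For a scale $t\in[\delta,1]$, we use
$$L=\big\lfloor(c_0/(8t))^{1/\beta}\big\rfloor.\tag{9}$$
If $L\ge1$, then $c_0\Delta\ge4t$ and $N_0\ge ct^{-d/\beta}$. If $L=0$, then $t^{-d/\beta}$ is bounded, and the conclusions below hold after decreasing $c$.

*Proof of Theorem 4.4.* Suppose that every hard kernel has a model of width $n$ and rank $m$ with integrated error at most $\delta$. Choose $L$ by (9), and take $q^+(s,y)=\hat p(y\mid s,1)$ and $q^-=\epsilon$. After appending a constant feature, both have width $n+2$ and rank $m+1$.

On $\Gamma^2$ we have $p_\omega(y\mid s,1)=\epsilon+F_\omega(s,y)$. So the first integral in Lemma B.2 is at most $2\delta\le c_0\Delta$, and the second is at most $2\epsilon+2\Delta$. Since $\Delta\ge t$, we may take $\kappa=2(1+\epsilon/t)$. This gives
$$n\min\{m,n,(1+\epsilon/t)^2\}\ge ct^{-d/\beta}\qquad(\delta\le t\le1).$$
Taking $t=\delta$ gives the first three terms of (1), and taking $t=\epsilon+\delta$ gives the fourth. □

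*Proof of Corollary 4.5.* We solve $\mathcal W\asymp n$ for $\delta$ in Theorems 4.3 and 4.4.

1. If $\epsilon=0$, then $\eta=\delta$ and $\mathcal W^+=\mathcal W=N$.
2. If $\epsilon>0$ is fixed, the fourth term and the logarithmic term are $O(\sqrt N)$. So $\mathcal W^+\asymp\mathcal W\asymp\max\{N/m,\sqrt N,N\delta^2\}$. We have $N\delta^2\le\sqrt N$ exactly when $\beta\ge d/4$. For $m\le n$, the condition $N/m\lesssim n$ implies $\sqrt N\lesssim n$.
3. If $\beta>d/2$, the third term of (1) is at most the fourth. For $m=n$, the remaining conditions are $\delta\gtrsim n^{-2\beta/d}$ and $\epsilon+\delta\gtrsim n^{-\beta/d}$. □

**Corollary B.3.** *Let $B\ge B_0$. Suppose every kernel in $\mathcal P(\epsilon)$ is uniformly within total variation $\delta$ of some $\sum_{l=1}^k\phi_l(s,a)\nu_l(\mathrm ds')$, where the $\nu_l$ are finite signed measures. Then $k\ge cN$.*

*Proof.* Let $\hat p(y\mid s,1)$ be the density of the absolutely continuous part, and put $q^\pm=\frac14(1\pm(\hat p-\epsilon))^2$. These have rank one and width $k+1$, and $q^+-q^-=\hat p-\epsilon$. Apply Lemma B.2 with $\kappa=\infty$, taking $t=\delta$ in (9). □

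## C PROOF OF THE PLANNING BOUNDS

*Proof of Theorem 5.1(1).* Put $\eta=(1-\lambda)/\lambda\ge1$ and $\delta'=\delta/(8H^2)$. For each $(s,a)$, the function $p+\eta$ is Hölder and at least one, so it is flat with constant $B$.

We have $\eta^{-2}\le4\lambda^2$ and $\eta^{-d/\beta}\le1$. When $\beta=d/2$, we also have $\eta^{-2}\log^2(e\eta/\delta')\le C/\delta'\le C_H\sqrt N$. Hence $\mathcal W^+(\delta',m,\eta)\le C_H\mathcal W_\lambda$. Proposition A.4 gives $q$ with $\|q-p-\eta\|_\infty\le\delta'$. Its integral $z$ satisfies $|z-1/\lambda|\le\delta'$.

Take $\hat p=q/z$. Algorithm 1 is dynamic programming with the signed density $\tilde p=\hat p/\lambda-\eta$, and
$$\|\tilde p-p\|_1\le\|q/(\lambda z)-q\|_1+\delta'=|1/\lambda-z|+\delta'\le2\delta'.$$

Let $E_h$ denote either $\|\hat V_h-V_h^*\|_\infty$ or $\|\hat V_h-V_h^{\hat\pi}\|_\infty$. True values are bounded by $H$, and $\|\tilde p\|_1\le1+2\delta'$. In both cases the Bellman equations give
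$$E_h\le(1+2\delta')E_{h+1}+2\delta'H,\qquad E_{H+1}=0.$$
Since $(1+2\delta')^H\le2$, we obtain $E_1\le4\delta'H^2=\delta/2$. Adding the two bounds proves adequacy. □

*Proof of Theorem 5.1(2).* Use the hard kernels with $\epsilon=1/2$, taking $t=\delta$ in (9). Suppose each has an adequate model. Fix $s$, and define the signed measures
$$\nu=P(\cdot\mid s,1)-P(\cdot\mid s,0),\qquad\hat\nu=\lambda^{-1}\big(\hat P(\cdot\mid s,1)-\hat P(\cdot\mid s,0)\big).$$

**Step 1: adequacy forces accurate differences.** Suppose that $|\nu(E)-\hat\nu(E)|>2\delta$ for a measurable set $E$. Choose $\theta$ strictly between $\nu(E)/2$ and $\hat\nu(E)/2$ with
$$\delta<|\theta-\nu(E)/2|\le1/2.$$
Then $|\theta|\le1$, so there are first-step rewards with $r_1(\cdot,0)-r_1(\cdot,1)=\theta$. Set $r_2(y,a)=\frac12\mathbf 1_E(y)$, and set all later rewards to zero.

The true advantage of action $1$ at $s$ is $\nu(E)/2-\theta$, whereas Algorithm 1 computes $\hat\nu(E)/2-\theta$. These have opposite signs. The algorithm therefore picks the wrong action and loses more than $\delta$, which contradicts adequacy.

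Thus $|\nu(E)-\hat\nu(E)|\le2\delta$ for all $E$, and the variation norm of $\nu-\hat\nu$ is at most $4\delta$.

**Step 2: apply the counting lemma.** With $\hat p$ from (8), take
$$q^+(s,y)=\hat p(y\mid s,1)/\lambda,\qquad q^-(s,y)=\hat p(y\mid s,0)/\lambda.$$
On $\Gamma$, the measure $\nu$ has density $F_\omega(s,\cdot)$. So the first integral in Lemma B.2 is at most $4\delta\le c_0\Delta$, and the second is at most $2/\lambda\le\Delta/(\lambda\delta)$. The lemma gives
$$n\min\{m,n,(\lambda\delta)^{-2}\}\ge cN,$$
which implies $n\ge c\,\mathcal W_\lambda$. □
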